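# How Much of the Past Must a Particle Rewrite? Tight log* Bounds for SMCP³ in Hidden Markov and Gaussian Random-Walk Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many trace addresses sequential Monte Carlo with probabilistic program proposals (SMCP³) must write to keep the bias of its log marginal likelihood estimate bounded at each of $T$ steps, on average over data from the model. For *lockstep* moves, whose write sets may depend on the data but not on the particle, the optimum is $T\log^*T\pm O(T)$. This holds in the Gaussian random walk of any fixed dimension, and in every finite hidden Markov model with positive parameters, an invertible transition matrix and informative observations. The lower bound allows any lockstep proposals and any number of particles, with multinomial resampling at every step. Fixed-lag moves with a fixed number of particles need order $T\log T$ writes. With stochastic control flow, $O(T)$ writes suffice in the finite models. In the $d$-dimensional random walk, with one address per state vector and a bias budget proportional to $d$, the optimum over all moves is $T\log^*\min(T,d)\pm O(T)$.

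## 1 INTRODUCTION

This paper proves matching upper and lower bounds on the amount of editing that accurate online inference requires. SMCP³ (Lew et al., 2023) lets a proposal overwrite any part of a particle's trace, and its incremental implementation pays only for the part that changes. On a Gaussian random walk, its authors obtain total time $O(T)$ with a move that writes one address per observation (their Appx. E.3). They measure accuracy by the expected log marginal likelihood estimate. We ask whether better moves can keep the bias of that estimate bounded over time, at the same linear cost.

Each observation slightly changes the posterior of every earlier state, and these changes accumulate. The usual remedy is to redraw a window of recent states at each step (Doucet et al., 2006). Its length must grow like $\log T$.

We show that it is enough to revisit each state at ages that grow like a tower of exponentials. For lockstep moves, almost every state must also be revisited at each of these scales. The optimal number of writes per observation is therefore the iterated logarithm $\log^*T$, up to an *additive* constant.

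**Contributions.** The results are:

1. A lockstep algorithm for uniformly mixing models that uses exact posterior conditionals and makes $T\log^*T+O(T)$ writes. Its weight is within any prescribed constant factor of the marginal likelihood, on every run and at every step (Section 3).
2. A matching lower bound for all lockstep SMCP³ algorithms, under a concentration condition and a memory condition (Section 4).
3. Sharp results for finite hidden Markov models and the Gaussian random walk, including a bound for the latter that allows arbitrary control flow and arbitrary interaction between particles (Section 5).

## 2 BACKGROUND

Let $z_1,z_2,\dots$ be a latent Markov chain, with each observation $y_s$ depending only on $z_s$. The targets are $\tilde p_t(z_{1:t})=p(z_{1:t},y_{1:t})$. Write $Z_t$ for their masses, $P_t$ for the posteriors, and $P_{t,s}$ for the marginal of $z_s$ under $P_t$. A particle at time $t$ is a trace $x=(x_1,\dots,x_t)$. The index $s$ is an *address*, and $t-s$ is its *age*.

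At step $t$ of SMCP³ (Lew et al., 2023, Alg. 1), each of $N$ particles independently picks a parent $x$ with probability proportional to its weight. The forward proposal $K_t$ draws $u_K$ and applies an invertible map $(x,u_K)\mapsto(x',u_L)$. The backward proposal $L_t$ gives a density to $u_L$. The incremental weight is

$$\hat w_t=\frac{\tilde p_t(x')\,q_L(x'\to u_L)}{\tilde p_{t-1}(x)\,q_K(x\to u_K)}\cdot|\text{Jacobian determinant}|.$$

Both proposals may depend arbitrarily on $y_{1:t}$, but not on later data. We treat initialization as a move from the empty trace.

The estimate $\hat Z_t$ is the product over steps of the average incremental weight. With $\bar w_t^i$ the normalized weights, the output is *properly weighted*:

$$\mathbb E\Big[\hat Z_t\sum_i\bar w_t^if(x_t^i)\,\Big|\,y\Big]=Z_tP_t(f).$$

**Definition 1 (Accuracy).** The *gap* is $G_t(y)=\log Z_t-\mathbb E[\log\hat Z_t\mid y]$. An algorithm is *$\beta$-accurate* if $\mathbb E\,G_t\le\beta$ for all $t\le T$, when $y$ is drawn from the model.

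**Definition 2 (Writes).** At step $t$, a particle *writes* address $t$ and every address at which it differs from its parent. Let $W_T$ count the pairs $(s,t)$, $t\le T$, such that some particle writes $s$ at step $t$.

An algorithm is *lockstep* if $K_t$ changes only addresses in a set $S_t\ni t$ determined by $y_{1:t}$. In this case every particle is charged for all of $S_t$. Thus $W_T=\sum_t|S_t|$, and the total number of writes is $NW_T$.

**Example 2.1.** Bootstrap filters, and the Langevin and grid moves of Lew et al., are lockstep with $S_t=\{t\}$. A *fixed-lag* move takes $S_t$ to be the last $\ell$ addresses. Lockstep moves are the ones whose writes can be vectorized across particles.

The following known fact says that weight quality controls sample quality (Naesseth et al., 2018; Lew et al., 2022).

**Lemma 1.** Let $\mu_t$ be the law, given $y$, of a particle chosen with probabilities $\bar w_t$. Then $\mathrm{KL}(\mu_t\|P_t)\le G_t$.

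Let $\log^*x$ be the number of applications of $\log_2$ that bring $x$ to at most 1. Put $\log_+=\max(\log,0)$ and

$$\Lambda(n,\beta)=\max(\log^*n-\log^*\beta,\ 0).$$

## 3 THE TOWER ALGORITHM

Lew et al. suggest designing each move as though its input had law $P_{t-1}$. We instead track the particle's actual law $Q_t$, as in the globally optimal backward kernels of Del Moral et al. (2006). Later incremental weights can then cancel earlier errors.

Call a move *exact* from $Q_{t-1}$ to $Q_t$ if it maps $Q_{t-1}\otimes q_K$ to $Q_t\otimes q_L$.

**Lemma 2.** Suppose the densities $q_t$ of $Q_t$ and the targets $\tilde p_t$ are positive, and each move is exact from $Q_{t-1}$ to $Q_t$. Run these moves with one particle and targets $\tilde p_t$. Then the particle $x$ at time $t$ has law $Q_t$, and $\hat Z_t=\tilde p_t(x)/q_t(x)$. In particular, $G_t=\mathrm{KL}(Q_t\|P_t)$.

Algorithm 1 has levels $j=0,1,\dots$. Every $n_j$ steps, level $j$ redraws the last $n_j+\ell_j$ states. We write $P_t(\cdot\mid x_{s-1})$ for the posterior law of $z_s$ given $z_{s-1}=x_{s-1}$.

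> **Algorithm 1: Tower rewriting, step $t$**
>
> **Require:** overlaps $\ell_j$, and periods $n_0=1$ and $n_j=\ell_j^2$ for $j\ge1$
> **Require:** trace $x_{1:t-1}$, and the time $\tau_s$ at which each address was last written
>
> 1. Set $b\leftarrow\max\{n_j+\ell_j: n_j\text{ divides }t\}$ and $c\leftarrow\max(t-b,0)$.
> 2. **$K_t$:** keep $x'_{1:c}=x_{1:c}$. For $s=c+1,\dots,t$, draw $x'_s\sim P_t(\cdot\mid x'_{s-1})$. Return the old suffix as $u_L$.
> 3. **$L_t$:** for $s=c+1,\dots,t-1$, draw $x_s\sim P_{\tau_s}(\cdot\mid x_{s-1})$.
> 4. Set $\tau_s\leftarrow t$ for all $s>c$.

Call a model *mixing* if its transition density with respect to some probability measure lies in $[\sigma,1/\sigma]$, for some $\sigma\in(0,1)$. We also require positive initial and observation densities, and finite $Z_t$.

**Theorem 1.** For every mixing model and every $\beta>0$, there are overlaps for which Algorithm 1 with one particle satisfies $|\log\hat Z_t-\log Z_t|\le\beta$, for all $t$, all data and all runs. It is lockstep, with

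$$W_T\le T\big[\Lambda(T,\beta)+O(1+\log_+(1/\beta))\big].$$

The implied constant depends only on $\sigma$.

Each level above the first costs about one write per step. It leaves an error at each address that is exponentially small in $\ell_j$, so the next level can wait exponentially longer.

## 4 A LOWER BOUND FOR LOCKSTEP MOVES

Give the state space a metric. Let $\mathcal F$ be the set of 1-Lipschitz functions into $[0,1]$, and put

$$D(p,q)=\sup_{f\in\mathcal F}\big(p(f)-q(f)\big)\le\mathrm{TV}(p,q).$$

We use two conditions, with a common integer constant $C\ge2$.

- **Concentration.** For all $y$ and $t$, all $f_s\in\mathcal F$ and all $\lambda\in\mathbb R^t$,
$$\log\mathbb E_{P_t}\exp\Big(\sum_s\lambda_s\big(f_s(z_s)-P_{t,s}(f_s)\big)\Big)\le C|\lambda|^2.$$
- **Memory.** For all $s,a\ge1$, all $t\ge s+Ca$, and every law $q$ determined by $y_{1:s+a}$,
$$\Pr\big[D(q,P_{t,s})\le2^{-Ca}\big]\le2^{-a}.$$

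The memory condition asks only that late observations have an exponentially small, unpredictable effect on an old state.

**Theorem 2.** Under these conditions, every $\beta$-accurate lockstep SMCP³ algorithm with $N$ particles satisfies

$$\mathbb E\,W_T\ge T\big[\log^*T-\log^*(N+\beta)-O(1)\big].$$

Consequently, for every $N$, its expected total number of writes is at least $T[\Lambda(T,\beta)-O(1)]$. The constants depend only on $C$. If the algorithm has fixed lag $\ell$, then $\ell=\Omega(\log T)$ for fixed $N$ and $\beta$.

The main difficulty is that resampling can change the law at an old address without writing it. The proof shows that a small gap forces the weights to be nearly uniform at most steps. The particles then coalesce before selection can do the work of a write.

## 5 EXAMPLES

### 5.1 Finite Hidden Markov Models

**Model.** Call a time-homogeneous model with finitely many states and symbols *regular* if:

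- all initial, transition and emission probabilities are positive;
- the transition matrix is invertible;
- some two states have different emission laws.

**Proposition 1.** A regular model is mixing and satisfies the concentration and memory conditions. Hence, for fixed $\beta>0$, the least expected total number of writes of a $\beta$-accurate lockstep algorithm is $T\log^*T\pm O(T)$.

With $k$ states, Algorithm 1 takes $O(k^2)$ arithmetic operations per write. One backward pass over the suffix computes the kernels of $K_t$, and these are stored for later use by $L$.

**Baseline.** Proposition 1 of Lew et al. gives the *locally optimal* $L$, which minimizes the variance of each incremental weight. Their footnote 4 observes that other choices can be better overall. Here the choice changes the order of the cost.

**Proposition 2.** Take a regular model with linearly independent emission laws. Let one particle redraw suffixes as in Algorithm 1, with any data-independent lengths, but use the locally optimal $L_t$. For fixed $\beta$, being $\beta$-accurate then requires $W_T=\Omega(T\log T)$.

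**Stochastic control flow.** A classical coupling shows that Theorem 2 needs its lockstep assumption.

**Proposition 3.** In a regular model there is a one-particle SMCP³ algorithm with $\hat Z_t=Z_t$ for all $t$ and $\mathbb E\,W_T=O(T)$.

### 5.2 The Gaussian Random Walk

**Model.** This is the model of Lew et al. (2023, Sec. 5.1). We have $z_0=0\in\mathbb R^d$, $z_t\sim\mathcal N(z_{t-1},I)$ and $y_t\sim\mathcal N(z_t,I)$. Each vector $z_s$ occupies one address.

**SMCP³ algorithm.** Apart from a short window of recent states, the particle is an autoregressive noise sequence plus outdated posterior means. When an address reaches one of a tower of ages, a deterministic shift brings its mean up to date. A second version replaces the shift by a maximal coupling, which writes rarely when the shift is small.

**Results.** Our last lower bound covers any *online sampler*. Such a sampler holds $N$ traces, each with a parent at the previous step. Its state at time $t$ is any function of $y_{1:t}$ and independent randomness. At each step it outputs one of its traces, whose law given $y$ is $\mu_t$. This includes MCMC rejuvenation and every resampling rule.

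**Theorem 3.** In the Gaussian random walk, the following hold for all $\beta>0$, with absolute constants.

(a) The concentration and memory conditions hold. There is a $\beta d$-accurate lockstep algorithm with one particle and
$$W_T\le T\big[\Lambda(T,\beta)+O(1+\log_+(1/\beta))\big].$$

(b) There is a $\beta d$-accurate SMCP³ algorithm with one particle and
$$\mathbb E\,W_T\le T\big[\Lambda(\min(T,d),\beta)+O(1+\log_+(1/\beta))\big].$$

(c) Every online sampler with $N\le e^{\sqrt d}$ and $\mathbb E\,\mathrm{KL}(\mu_t\|P_t)\le\beta d$ for all $t\le T$ has
$$\mathbb E\,W_T\ge T\big[\Lambda(\min(T,d),\beta)-O(1)\big].$$

By Lemma 1, part (c) applies to $\beta d$-accurate SMCP³ algorithms. If $N>e^{\sqrt d}$, appending states already costs more than $T\log^*d$ writes in total. So for fixed $\beta$, the optimal expected total over all SMCP³ algorithms is $T\log^*\min(T,d)\pm O(T)$. By part (a) and Theorem 2, the lockstep optimum in fixed dimension is $T\log^*T\pm O(T)$.

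## 6 RELATED WORK AND DISCUSSION

**SMC.** For mixing models, ordinary particle filters have relative variance $O(T/N)$ once $N$ is of order $T$ (Cérou et al., 2011). This scaling is sharp in nondegenerate cases (Bérard et al., 2014), which gives order $T^2$ writes. Golowich et al. (2026) prove further particle-count lower bounds for SMC that only extends its particles.

The closest algorithm is block sampling (Doucet et al., 2006), whose optimal forward kernel Algorithm 1 uses. The telescoping in Lemma 2 is from Del Moral et al. (2006). To our knowledge, the tower schedule and the lower bounds on writes are new.

**Revisiting the past.** Decayed MCMC filtering (Marthi et al., 2002) revisits old states at a decreasing rate, with guarantees for the current state's marginal. Dynamic samplers (Feng et al., 2019) repair an exact sample through local, sample-dependent changes, as Proposition 3 does. Theorem 3(b) uses the reflection-maximal coupling found in Bou-Rabee et al. (2020). Counting changes to a maintained solution is standard in online optimization (Lattanzi and Vassilvitskii, 2017).

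**Discussion.** For practice, the upper bounds say that nearly all of the logarithmic overhead of fixed-lag moves can be removed. The lower bounds say that the remainder cannot be removed by more computation inside the proposals.

The results have three limits. They concern explicit traces that must be accurate at every step; in both examples, $Z_t$ alone is available from exact filtering. The upper bounds use exact conditionals and no resampling among particles. Theorem 2 treats multinomial resampling at every step. Approximate conditionals and adaptive resampling remain open.

## Appendix

Appendix A proves the two lemmas. Appendices B and C prove Theorems 1 and 2. Appendix D proves Propositions 1–3, and Appendix E proves Theorem 3.

### A Preliminaries

**Proof of Lemma 1.** Assume $G_t<\infty$. Let $F$ be the law of the run and the chosen index, given $y$. By proper weighting, $R=(\hat Z_t/Z_t)F$ is a probability measure under which the chosen particle has law $P_t$. Since $\mathrm{KL}(F\|R)=G_t$, data processing gives the claim. ∎

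**Proof of Lemma 2.** By induction the particle has law $Q_t$. An exact move has weight 1 for the targets $q_t$. For the targets $\tilde p_t$, its weight is therefore $[\tilde p_t(x')/q_t(x')]/[\tilde p_{t-1}(x)/q_{t-1}(x)]$. The product telescopes. ∎

**Counting levels.** Let $a_1<a_2<\cdots$ be positive integers.

- If $a_{j+1}\ge2^{ca_j}$, at most $\Lambda(n,a_1)+O_c(1)$ terms are at most $n$.
- If $a_{j+1}\le2^{Ca_j}$ with $C\ge2$, at least $\Lambda(n,a_1)-O_C(1)$ terms are at most $n$.

In the first case, $u_j=ca_j/2$ satisfies $u_{j+1}\ge2^{u_j}$ after $O_c(1)$ terms. In the second, $u_j=2Ca_j$ satisfies $u_{j+1}\le2^{u_j}$.

### B Proof of Theorem 1

With $\tau_s$ taken after step $t$, set $q_t(x)=\prod_{s\le t}P_{\tau_s}(x_s\mid x_{s-1})$. The laws $Q_{t-1}$ and $Q_t$ agree on $x_{1:c}$. The proposals $L_t$ and $K_t$ are their respective conditionals for the suffix, and the move swaps the two suffixes. It is therefore exact, and Lemma 2 gives

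$$\frac{\hat Z_t}{Z_t}=\prod_{s\le t}\frac{P_t(x_s\mid x_{s-1})}{P_{\tau_s}(x_s\mid x_{s-1})}.$$

**One factor.** We use the standard forgetting argument (Cappé et al., 2005). Let $A$ be the transition density and $\rho=1-\sigma^2$. Each posterior transition density is proportional to $A(z,z')h(z')$ for some $h$, so it is at least $\sigma^2h(z')/\int h$. It therefore contracts oscillations by the factor $\rho$.

For $s\le\tau<t$, let
$$B(z)=p(y_{\tau+1:t}\mid z_\tau=z),\qquad \phi(z)=\mathbb E_{P_\tau}[B(z_\tau)\mid z_s=z].$$
Since $\sup B/\inf B\le\sigma^{-2}$, we have $\sup\phi/\inf\phi\le1+\sigma^{-2}\rho^{\tau-s}$. With $\tau=\tau_s$, the factor at address $s$ is $\phi(x_s)$ divided by an average of $\phi$. Hence

$$|\log(\hat Z_t/Z_t)|\le\sigma^{-2}\sum_{s:\,\tau_s<t}\rho^{\tau_s-s}.\tag{1}$$

**Schedule.** Take $\ell_0$ large enough that $\rho^{-\ell/4}\ge2\ell$ for all $\ell\ge\ell_0$. Put
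$$\ell_1=\ell_0\lceil\sqrt\beta\,\rceil,\qquad \ell_{j+1}=\lceil\rho^{-\ell_j/4}\rceil\quad(j\ge1).$$

Addresses of age less than $n_0+\ell_0$ have $\tau_s=t$. Suppose $t-s\ge n_j+\ell_j$. Some multiple of $n_j$ lies in $[s+\ell_j,\,s+\ell_j+n_j)$, and that step writes $s$. So $\tau_s-s\ge\ell_j$.

Group the addresses by the largest such $j$. Group $j$ has at most $2\ell_{j+1}^2$ members, so the sum in (1) is at most

$$\sum_{j\ge0}2\ell_{j+1}^2\rho^{\ell_j}\le2\max(\beta,1)\rho^{\ell_0/2}+8\sum_{j\ge1}\rho^{\ell_j/2}\le\frac{10\max(\beta,1)\,\rho^{\ell_0/2}}{1-\sqrt\rho}.$$

Thus (1) is at most $\beta$ for some $\ell_0=O(1+\log_+(1/\beta))$.

**Cost.** Level 0 makes at most $T(1+\ell_0)$ writes. Level $j\ge1$ makes at most $T(1+1/\ell_j)$, and none if $\ell_j>T$. The overlaps at least double from $\ell_1$ on, so $\sum_{j\ge1}1/\ell_j\le2$. Since $\ell_1\ge\sqrt\beta$, at most $\Lambda(T,\beta)+O(1)$ levels are used. ∎

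### C Proof of Theorem 2

In the next two lemmas, fix $t$ and data $y$ with $G=G_t(y)<\infty$. Expectations are over the algorithm only. Let $u$ be the uniform law on $\{1,\dots,N\}$. Let $H(p,q)=|\sqrt p-\sqrt q|_2$, so that $\mathrm{TV}\le H$.

**Lemma 3.** If $h_n^2=\mathbb E\,H(\bar w_n,u)^2$, then $\sum_{n\le t}h_n^2\le30NG$.

*Proof.* **An inequality for averages.** Let $\bar V$ be the average of $N$ independent copies of $V\ge0$, where $\mathbb EV=1$. We claim that

$$-\mathbb E\log\bar V\ge\frac1{3N}\,\mathbb E(\sqrt V-1)^2.\tag{2}$$

The functions $x-1-\log x$ and $\psi(x)=e^{1-x}+x-2$ both have value and derivative zero at 1. Since $x^2e^{1-x}\le4/e$, comparing second derivatives gives $x-1-\log x\ge(e/4)\psi(x)$.

Let $\chi(x)=e^{-x}-1+x$, which is at least $x^2/(2+\max(x,0))$. Then

$$\mathbb E\psi(\bar V)=\big(\mathbb Ee^{(1-V)/N}\big)^N-1\ge N\,\mathbb E\chi\Big(\frac{V-1}N\Big)\ge\mathbb E\frac{(V-1)^2}{2N(1+V)}\ge\frac{\mathbb E(\sqrt V-1)^2}{2N}.$$

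Since $e/8>1/3$, this proves (2).

**Decomposing the gap.** We use the standard martingale of Del Moral (2004). Let $g_n(x)$ be the expected product of the incremental weights at steps $n+1,\dots,t$, for a single particle started from $x$. Thus $g_t=1$ and $g_0=Z_t$. Define

$$M_n=\hat Z_n\sum_i\bar w_n^ig_n(x_n^i),\qquad V_n^i=\frac{\hat w_n^i\,g_n(x_n^i)}{\sum_j\bar w_{n-1}^jg_{n-1}(x_{n-1}^j)}.$$

The martingale $M_n$ runs from $Z_t$ to $\hat Z_t$, and it is almost surely positive because $G<\infty$. Given the past, the $V_n^i$ are i.i.d. with mean 1, and their average is $M_n/M_{n-1}$. Put $\delta_n=\mathbb E(\sqrt{V_n^1}-1)^2$. Summing (2) over the steps gives $\sum_n\delta_n\le3NG$.

**Bounding the weights.** Let $v_n^i=V_n^i/\sum_jV_n^j$. Normalizing a vector at most doubles its distance to a given unit vector. Applied to $(\sqrt{V_n^i/N})_i$, this gives $\mathbb E\,H(v_n,u)^2\le4\delta_n$.

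For $n<t$, condition on the past and on particle 1 choosing parent $i$. The mean of $V_{n+1}^1$ is then $v_n^i/\bar w_n^i$. Jensen's inequality gives
$$\mathbb E\sqrt{V_{n+1}^1}\le\mathbb E\sum_i\sqrt{\bar w_n^iv_n^i},$$
which says that $\mathbb E\,H(\bar w_n,v_n)^2\le\delta_{n+1}$. Also $v_t=\bar w_t$. By the triangle inequality, $\sum_nh_n^2\le10\sum_n\delta_n$. ∎

Fix $a\ge1$. Call an address $s<t-a$ *stale* if $s\notin S_n$ for all $n\in(s+a,t]$. Staleness is determined by $y$.

Let $\theta_{s,n}$ be the law of the value at address $s$ in a uniformly chosen particle at time $n$. Put $q_s=\theta_{s,s+a}$, which depends only on $y_{1:s+a}$.

**Lemma 4.** With $C'=8C+240$,
$$\sum_{s\text{ stale}}D(q_s,P_{t,s})^2\le C'N^{2N}G.$$

*Proof.* Let $s$ be stale and $r=s+a$. Define $\theta_{s,t+1}$ to be the marginal $\mu_{t,s}$ of $\mu_t$. For $r\le n\le t$, the law $\theta_{s,n+1}$ arises by choosing a time-$n$ particle with probabilities $\bar w_n$ in place of $u$. The choice has no effect if all particles agree at $s$.

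At each step, all particles pick the same parent with probability $\sum_i(\bar w^i)^N\ge N^{1-N}$. After that they agree at $s$ until time $t$. So they disagree at time $n$ with probability at most $\gamma^{n-r}$, where $\gamma=1-N^{1-N}$. By Cauchy–Schwarz,

$$\mathrm{TV}(q_s,\mu_{t,s})\le\sum_{n=r}^th_n\gamma^{(n-r)/2}.$$

Young's convolution inequality and Lemma 3 now give

$$\sum_{s\text{ stale}}\mathrm{TV}(q_s,\mu_{t,s})^2\le(1-\sqrt\gamma)^{-2}\,30NG\le120N^{2N}G.$$

Next put $D_s=D(\mu_{t,s},P_{t,s})$. The Donsker–Varadhan inequality, the concentration condition and Lemma 1 give $\sum_s\lambda_sD_s\le G+C|\lambda|^2$ for all $\lambda\ge0$. Taking $\lambda_s=D_s/(2C)$ yields $\sum_sD_s^2\le4CG$. The triangle inequality combines the two bounds. ∎

**One scale.** Let $2^a\ge C'N^{2N}\beta$, and put $b=2^{(2C+2)a}$ and $a'=Ca+b$. Say that $s\le T$ is *missed* if it is not written, by time $T$, at any age in $(a,a']$.

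For $s\le T-a'$, let $t(s)$ be the least multiple of $b$ that is at least $s+Ca$. If $s$ is missed, it is stale at time $t(s)$. There are then two cases.

- $D(q_s,P_{t(s),s})\le2^{-Ca}$. By the memory condition, this has probability at most $2^{-a}$.
- Otherwise, $s$ contributes at least $4^{-Ca}$ to the sum in Lemma 4 at time $t(s)$.

There are at most $T/b$ such times. Averaging over $y$,

$$\mathbb E\,\#\{\text{missed addresses}\}\le a'+T2^{-a}+\frac Tb\,4^{Ca}C'N^{2N}\beta\le a'+2T2^{-a}.$$

**All scales.** Start from the least admissible $a_1\ge1$ and set $a_{j+1}=a_j'$. Let $J$ count the indices $j$ with $a_{j+1}\le T$. The age intervals are disjoint and their endpoints at least double, so

$$\mathbb E\,W_T\ge\sum_{j\le J}\big(T-a_{j+1}-2T2^{-a_j}\big)\ge T(J-4).$$

By Appendix A, $J\ge\log^*T-\log^*(N+\beta)-O(1)$. This is the first claim.

For the total, use $NW_T\ge W_T+(N-1)T$ and $\log^*(N+\beta)\le\log^*\beta+N$.

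For fixed lag $\ell$, take $a=\ell$ and $t=T$. Every $s\le T-C\ell$ is stale. Lemma 4 and the memory condition give $\tfrac12(T-C\ell)4^{-C\ell}\le C'N^{2N}\beta$, so $\ell=\Omega(\log T)$. ∎

### D Proofs of Propositions 1–3

For an invertible nonnegative matrix $B$, let $[B]$ be the map $v\mapsto Bv/|Bv|_1$ on the probability simplex. Its inverse on its image is $v\mapsto B^{-1}v/|B^{-1}v|_1$, which is Lipschitz. Distances in this appendix are in total variation, which equals $D$ for the discrete metric.

Let $A$ be the transition matrix, and let $E_y$ be the diagonal matrix of emission probabilities of symbol $y$. All filtering probabilities $P_{s,s}(z)$ are bounded below by a positive constant.

**Proof of Proposition 1.** Mixing follows from positivity.

*Concentration.* Posterior transitions contract oscillations by $\rho<1$, as in Appendix B. So the $s$th increment of the Doob martingale of $\sum_n\lambda_nf_n(z_n)$ has range at most $\sum_{n\ge s}|\lambda_n|\rho^{n-s}$. Hoeffding's lemma and Young's inequality bound the log moment generating function by $|\lambda|^2/(8(1-\rho)^2)$.

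*Memory.* Put $\phi_y=[AE_y]$. Let $B_r$ be the vector $p(y_{r+1:t}\mid z_r=\cdot)$, normalized to sum to 1. Then

$$B_r=\phi_{y_{r+1}}(B_{r+1}),\qquad P_{t,s}=[\operatorname{diag}P_{s,s}](B_s).$$

Let $\kappa\ge1$ bound the Lipschitz constants of the inverses of all these maps.

Some two symbols $y,y'$ have non-proportional $E_y,E_{y'}$. Otherwise each $E_y$ would be proportional to $\sum_yE_y=I$, and all emission laws would agree. Hence $\phi_y(v)\ne\phi_{y'}(v)$ for every positive $v$. By compactness, these two points are at least $4\delta$ apart, for some $\delta>0$, whenever $v$ is in the image of one of the maps $\phi$.

Positive matrices strictly contract the Hilbert projective metric (Birkhoff, 1957). So the image of a long composition of the maps $\phi$ has uniformly small diameter. Follow $y$ and $y'$ by the same long word. This gives two words of some length $k$ whose images are at least $2\delta$ apart. Each word of length $k$ has probability at least some $p>0$, given any past.

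We claim the following. If a set $U$ is determined by $y_{1:r}$, has diameter at most $\delta\kappa^{-km}$, and $t\ge r+km$, then

$$\Pr[B_r\in U\mid y_{1:r}]\le(1-p)^m.$$

Indeed, $U$ misses the image of one of the two words. So with probability at least $p$, the next $k$ symbols rule out $B_r\in U$. For any other symbols, $B_{r+k}$ must lie in a preimage of $U$ of diameter at most $\delta\kappa^{-k(m-1)}$. The claim follows by induction.

The event $D(q,P_{t,s})\le2^{-Ca}$ confines $B_{s+a}$ to a set determined by $y_{1:s+a}$, of diameter at most $2^{1-Ca}\kappa^{a+1}$. Apply the claim with $m=\lceil1/p\rceil a$ and $C$ large. This gives the memory condition, and Theorems 1 and 2 give the count of writes. ∎

**Proof of Proposition 2.** Suppose step $t$ redraws $b_t<t$ states, and put $c=t-b_t$. The locally optimal $L_t$ is the law of the old suffix under $P_{t-1}$, given $x_{1:c}$. The incremental weight is then $p(y_t\mid z_c=x_c,y_{1:t-1})$. A step that redraws everything has weight $Z_t/Z_{t-1}$.

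Given $y_{1:t-1}$, the observation $y_t$ is independent of the current particle. Hence

$$\mathbb E\,G_T=\sum_{t:\,b_t<t}\mathbb E\,\mathrm{KL}\big(p(y_t\mid y_{1:t-1})\,\big\|\,p(y_t\mid z_c=x_c,y_{1:t-1})\big).$$

The two predictive laws are images of $P_{c,c}$ and $\delta_{x_c}$, whose distance is bounded below. The map consists of $b_t-1$ filter updates $[E_yA^\top]$, followed by a linear map that is injective by the assumption on emissions.

By Pinsker's inequality, each term is at least $\eta^{b_t}$ for some constant $\eta\in(0,1)$. So for large $T$, at most $\beta\sqrt T$ of the steps $t>T/2$ have $b_t\le\frac12\log_{1/\eta}T$. ∎

**Proof of Proposition 3.** The laws $P_{t-1}$ and $P_t$ share the backward kernels $p(z_s\mid z_{s+1},y_{1:s})$.

Let $K_t$ draw $x'_t,x'_{t-1},\dots$ backwards under $P_t$. It stops at the first address $c$ where $x'_c=x_c$, and keeps $x_{1:c-1}$. If the paths never meet, it replaces everything. Let $L_t$ draw the old path backwards under $P_{t-1}$ in the same way.

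Because the backward kernels agree,
$$P_{t-1}(x)\,P_t(x'_{c:t})=P_t(x')\,P_{t-1}(x_{c:t-1}).$$
If the paths never meet, both directions give probability $P_{t-1}(x)P_t(x')$. So the move is exact from $P_{t-1}$ to $P_t$, and $\hat Z_t=Z_t$.

The entries of the backward kernels are bounded below. The number of writes per step therefore has a uniform geometric tail. ∎

### E Proof of Theorem 3

The posterior $P_t$ is Gaussian with means $m_{s|t}$. In each of the $d$ coordinates, its precision matrix is tridiagonal, with diagonal $(3,\dots,3,2)$ and off-diagonal entries $-1$. Its eigenvalues lie in $[1,5]$.

The filtering variances satisfy $v_0=0$ and $v_r=(v_{r-1}+1)/(v_{r-1}+2)\in[\frac12,\frac23]$. Let $\varepsilon_r\sim\mathcal N(0,I)$ be the independent standardized innovations of the data. The Kalman recursion gives

$$m_{s|t}=m_{s|s}+\sum_{r=s+1}^tc_{s,r}\varepsilon_r,\qquad c_{s,r}=\frac{v_s\prod_{k=s+1}^{r-1}(1-v_k)}{\sqrt{v_{r-1}+2}}\in\big[4^{-(r-s)},\,2^{-(r-s)}\big].\tag{3}$$

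#### E.1 The two conditions

The function $\sum_s\lambda_sf_s(z_s)$ is $|\lambda|$-Lipschitz, and the posterior covariance is at most $I$. Gaussian concentration bounds its centered log moment generating function by $|\lambda|^2/2$.

The marginal $P_{t,s}$ is isotropic, with a data-independent variance in $[1/5,1]$. Two such laws with means $m,m'$ have $D\ge c_0\min(|m-m'|,1)$, for an absolute $c_0>0$. To see this, test with a unit ramp centered at their midpoint.

Hence, for large $C$, the event $D(q,P_{t,s})\le2^{-Ca}$ confines $m_{s|t}$ to a set of diameter $O(2^{-Ca})$ determined by $y_{1:s+a}$. By (3), given those data, each coordinate of $m_{s|t}$ is Gaussian with standard deviation at least $4^{-a-1}$. The event has probability $O(2^{-Ca}4^a)$, which is at most $2^{-a}$ for large $C$.

#### E.2 The upper bounds

Let $\ell$ be the least integer with $2^\ell\ge3\lceil\beta\rceil/\beta$. Define the ages

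$$a_0=\ell,\qquad a_1=\ell+\lceil\beta\rceil,\qquad a_{j+1}=a_j+2^{a_j}\quad(j\ge1).$$

Let $\alpha=(3-\sqrt5)/2$, so that $\alpha+1/\alpha=3$. Let $e_0=0$ and $e_s\mid e_{s-1}\sim\mathcal N(\alpha e_{s-1},\alpha I)$.

For $t\le\ell$, put $Q_t=P_t$ and redraw the whole trace. For $t>\ell$, put $n=t-\ell$ and define $Q_t$ as follows.

- For $s\le n$, set $x_s=m_{s|s+a_j}+e_s$, where $a_j$ is the largest listed age that is at most $t-s$.
- Draw $x_{n+1:t}$ from $P_t$ given $z_n=x_n$.

**Accuracy.** The divergence $\mathrm{KL}(Q_t\|P_t)$ equals that of the marginals on $x_{1:n}$. Their precision matrices differ only in the last diagonal entry. For $Q_t$ this entry is $1/\alpha$. For $P_t$ it is $k_\ell$, where $k_0=2$ and $k_{i+1}=3-1/k_i$. Induction gives $0\le1/\alpha-k_\ell\le4^{-\ell}$.

Each coordinate of $e_n$ has variance less than $1/2$. So the covariance part of the divergence is $\frac d2(-\xi-\log(1-\xi))$ for some $\xi\in[0,4^{-\ell}/2]$, which is at most $16^{-\ell}d$.

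The mean part is at most $5/2$ times the squared error of the means. By (3), an address whose mean was last updated at age $a_j$ has expected squared error at most $4^{-a_j}d/3$. Therefore

$$\mathbb E\,\mathrm{KL}(Q_t\|P_t)\le d\Big(16^{-\ell}+\sum_{j\ge0}(a_{j+1}-a_j)4^{-a_j}\Big)\le3d\lceil\beta\rceil2^{-\ell}\le\beta d.$$

By Lemma 2, it remains to give exact moves.

**Lockstep move.** Step $t$ has three stages.

1. Remove $x_{n:t-1}$ and return it in $u_L$. The backward proposal redraws it from its conditional under $Q_{t-1}$.
2. For each $j\ge1$ with $s=t-a_j\ge1$, add $h=m_{s|t}-m_{s|s+a_{j-1}}$ to $x_s$.
3. Draw $x_{n:t}$ from its conditional under $Q_t$.

Each stage is exact between the laws before and after it, so their composition is exact. The step writes $\ell+1+\#\{j\ge1:a_j<t\}$ addresses. Appendix A completes part (a).

**Coupled move.** A shift in stage 2 preserves the law of the other addresses. It changes the conditional density of $x_s$ from $f=\mathcal N(m,vI)$ to $f'=\mathcal N(m+h,vI)$, where $v\ge1/3$.

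Replace the shift by the following rule. Keep $x_s$ with probability $\min(1,f'(x_s)/f(x_s))$. Otherwise apply the reflection $R$ that exchanges $m$ and $m+h$. The backward proposal follows the same rule with $f$ and $f'$ exchanged.

On the first branch, both joint densities equal $\min(f,f')$. On the second they equal $(f-f')_+(x_s)=(f'-f)_+(Rx_s)$, and $R$ preserves volume. So this stage is also exact.

It writes with probability $\mathrm{TV}(f,f')\le|h|$, and (3) gives $\mathbb E|h|\le\sqrt d\,2^{-a_{j-1}}$. The expected number of writes per step is thus at most

$$\ell+1+\sum_{j\ge1:\,a_j<T}\min\big(1,\sqrt d\,2^{-a_{j-1}}\big).$$

The terms with $a_{j-1}>d$ sum to at most 1. There are at most $\Lambda(\min(T,d),\beta)+O(1)$ other terms. This proves (b).

#### E.3 The lower bound

Talagrand's (1996) inequality states that if $P$ is Gaussian with covariance at most $I$, then any law $\mu$ has a coupling with $P$ of mean squared distance at most $2\,\mathrm{KL}(\mu\|P)$.

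Fix $t$, and let $x$ be the output at time $t$. Apply this inequality for each $y$. We obtain $z$ such that $(z,y_{1:t})$ has the law of the model and

$$\sum_s\mathbb E|x_s-z_s|^2\le2\beta d.\tag{4}$$

**One address.** Fix $s$ and $a\ge1$ with $r=s+a<t$. Put
$$c=c_{s,r+1},\qquad \omega=\varepsilon_{r+1}/|\varepsilon_{r+1}|,\qquad \zeta=z_s-m_{s|r+1}.$$
Then $z_s-m_{s|r}=c\,\varepsilon_{r+1}+\zeta$. The vector $\zeta$ is centered Gaussian with covariance at most $I$, and is independent of $y_{1:r+1}$.

Let $u^1,\dots,u^N$ be the values at address $s$ at time $r$, each minus $m_{s|r}$. They are independent of the uniform unit vector $\omega$. Consider the events

$$|\varepsilon_{r+1}|\ge\tfrac34\sqrt d,\qquad|\langle\zeta,\omega\rangle|\le\tfrac c4\sqrt d,\qquad|z_s-m_{s|r}|\le2\sqrt d,$$
$$|\langle u^i,\omega\rangle|\le\tfrac c{12}|u^i|\quad\text{for all }i.$$

By Gaussian and spherical tail bounds, they all hold except with probability $6N\exp(-c_116^{-a}d)$, for an absolute $c_1>0$.

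Suppose they hold, and no trace writes $s$ during $(r,t]$. Then $x_s-m_{s|r}=u^i$ for some $i$. If $|x_s-z_s|<c\sqrt d/4$, then $|u^i|\le3\sqrt d$, and so

$$\langle z_s-x_s,\omega\rangle=c|\varepsilon_{r+1}|+\langle\zeta,\omega\rangle-\langle u^i,\omega\rangle\ge c\sqrt d/4.$$

This is a contradiction. Hence $|x_s-z_s|\ge c\sqrt d/4$, and Markov's inequality gives

$$\Pr[s\text{ is not written during }(r,t]]\le\frac{256\cdot16^a}d\,\mathbb E|x_s-z_s|^2+6Ne^{-c_116^{-a}d}.\tag{5}$$

**All scales.** Let $2^a\ge512\beta$, and put $b=2^{6a}$ and $a'=a+b$. Assign each $s\le T-a'$ to the least multiple $t$ of $b$ that exceeds $s+a$. By (4) and (5), the expected number of addresses not written at any age in $(a,a']$ is at most

$$a'+T2^{-a}+6NTe^{-c_116^{-a}d}.$$

Start from the least admissible $a\ge1$, and iterate $a\mapsto a'$ for as long as $a'\le\min(T,d^{1/4})$. By Appendix A, this gives at least $\Lambda(\min(T,d),\beta)-O(1)$ disjoint age intervals.

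Over these intervals, the first two error terms sum to at most $3T$. There are at most $d$ intervals, and $16^a\le d^{1/4}$ in each. So the third terms sum to at most
$$6Td\exp\big(\sqrt d-c_1d^{3/4}\big)=O(T).$$
Every address that is written within an interval adds at least one to $W_T$. This proves (c). ∎
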